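# The Depth Tax: Fundamental Limits of Auditing Stochastic AI Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep pipeline with a discontinuous calibration curve can still be cheap to audit. Wang (2026) argued that verifying the calibration of a $K$-step pipeline has cost $L^K$, and that one discontinuous component makes it infeasible. We determine the cost for pipelines that sample at every step. Each step contributes a conditional variance between $1$ and $\Lambda$ to a saturating confidence score, and no step changes correctness with probability above $\varepsilon/K$, where $\varepsilon$ bounds the error rate. Dependence on the past is otherwise arbitrary. With $m$ labels and $n=m\varepsilon$, we prove four results on estimating expected calibration error (ECE).

1. From scores and outcomes alone, the minimax error is $\Theta(\varepsilon)$ for every $m$.
2. With unlabeled rollouts and $\Lambda=1$, it is $\Theta(\varepsilon(n\log n)^{-2/5}+\varepsilon/K)$.
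3. Forking each run once improves this to $\Theta(\sqrt{\varepsilon/m}+\varepsilon/K)$, which is also the rate when every step is labeled.
4. For general $\Lambda$, verification has a sharp threshold at $n=K^{\gamma(\Lambda)}$. The exponent is determined by the least entropy dimension of a martingale's endpoint, and $0<\gamma(\Lambda)<1/2$ for every $\Lambda>1$.

## 1 Introduction

ECE cannot be estimated without assumptions (Gupta et al., 2020; Lee et al., 2023). The usual assumption is that the calibration curve is $L$-Lipschitz. Wang (2026) drew out the consequence for agents: Lipschitz constants multiply along a pipeline, and a retrieval step or a tool call has no finite constant. That paper lists worst-case accumulation and discontinuous settings among its limitations and open problems.

We resolve both for a broad class of pipelines that sample. Suppose a run goes wrong at step $k$. The final confidence is not yet decided, because $K-k$ random steps remain. One labeled failure is therefore evidence about every score that its prefix could have produced, and the distribution of those scores can be found without labels. The cost of verification depends on how tightly the pipeline can steer its own final score.

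**Surprise 1: Rollouts make an impossible audit possible** (§3). No number of labeled scores gives a nontrivial estimate. Access to the model does.

**Surprise 2: Depth is free at constant variance** (§4). If all steps have the same conditional variance, the minimax rate improves with $K$. Its exponent is $2/5$, although the curve need not be continuous.

**Surprise 3: One fork is as good as labeling every step** (§5). Two outcome labels on runs with a shared prefix give the parametric rate, with no logarithmic loss.

**Surprise 4: The depth tax is a fractional power** (§6). If the past can change the variance by any fixed amount, the pipeline can steer its score into a fractal set. The phase transition then moves from $m\varepsilon\approx1$ to $m\varepsilon\approx K^{\gamma}$.

**Concrete scale.** At $L=2$, the cost $L^K$ doubles with each step. At $\Lambda=2$ we have $\gamma\le1/4$, so asymptotically it takes at least a sixteenfold increase in depth to double the cost. This does not contradict worst-case bounds for deterministic compositions, which lie outside our class.

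## 2 The Depth Tax

**Setup.** A *run* is a random sequence $X_0,\dots,X_K$ in standard Borel spaces, where $X_0$ is the prompt. The *score* $S$ is any integrable function of the run, such as a total log-probability or the output of a reward model. Let $M_k=\mathbb E[S\mid X_{0:k}]$ and $\xi_k=M_k-M_{k-1}$.

Fix $\Lambda\ge1$, $A\ge2\sqrt\Lambda$ and $W\ge10\sqrt\Lambda$. We assume, almost surely,

$$|\xi_k|\le A,\qquad 1\le\mathbb E[\xi_k^2\mid X_{0:k-1}]\le\Lambda,\qquad \xi_K\text{ has density at most }A\text{ given }X_{0:K-1}.\tag{P}$$

Only the last increment needs a density. The reported confidence is $p(S)$, where $p:\mathbb R\to[0,1]$ is strictly increasing on $I=[-W\sqrt K,W\sqrt K]$ and keeps its endpoint values outside $I$.

**Ground truth.** Let $U$ be hidden randomness, independent of the run. The *status* $F_k\in\{0,1\}$ is any measurable function of $(X_{0:k},U)$, and $F_k=1$ means that the run is off track after step $k$. The run fails if $F:=F_K=1$. Recovery is allowed. For some $\varepsilon\in(0,1]$ we assume

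$$\Pr(F=1)\le\varepsilon,\qquad \Pr(F_k\ne F_{k-1})\le\varepsilon/K\quad(1\le k\le K).\tag{T}$$

Let $\mu$ be the density of $S$, let $\nu$ be the density of $\Pr(F=1,S\in\cdot)$, and put $\rho=(1-p)\mu$. Then

$$\mathrm{ECE}=\mathbb E\big|\mathbb E[1-F\mid p(S)]-p(S)\big|=\|\nu-\rho\|,$$

where

$$\|g\|=\int_I|g|+\Big|\int_{-\infty}^{-W\sqrt K}g\Big|+\Big|\int_{W\sqrt K}^\infty g\Big|\le\|g\|_1 .$$

**Audits.** A *fork at step* $k<K$ keeps $(X_{0:k},U)$ and redraws the remaining steps independently. Its outcome is written $F'$.

| Audit | Known to the auditor | Labeled data |
|---|---|---|
| score | $\mu$ and $p$ | $m$ independent pairs $(S,F)$ |
| outcome | the pipeline and its law | $m$ independent runs, each with $F$ |
| fork | the pipeline and its law | $\lfloor m/2\rfloor$ independent runs, forked at steps chosen in advance, each with $F,F'$ |
| step | the pipeline and its law | $m$ independent runs, each with $F_0,\dots,F_K$ |

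Write $\mathcal R_{\rm score},\mathcal R_{\rm out},\mathcal R_{\rm fork},\mathcal R_{\rm step}$ for the minimax values of $\mathbb E|\widehat{\mathrm{ECE}}-\mathrm{ECE}|$ under (P) and (T). All four are at most $\varepsilon$, because the auditor can output $\|\rho\|$. Throughout, $n=m\varepsilon\ge2$. Constants depend only on $\Lambda,A,W$ unless stated otherwise.

For $k<K$, let $q_k$ be the density of $S$ given $X_{0:k}$. This is the distribution of rollouts from the prefix. Put $\nu_k=\mathbb E[Fq_k]$.

**Theorem 1 (Rollout Bound).** *Suppose $\int(q_k-H)_+\le\beta$ almost surely. Let $\hat\nu$ be the average of $F\min(q_k,H)$ over $m$ independent runs. Then*

$$\mathbb E\big|\|\hat\nu-\rho\|-\mathrm{ECE}\big|\le\varepsilon\Big(\frac{2(K-k)}K+\beta+\frac{2+\sqrt{|I|H}}{\sqrt n}\Big).$$

*Proof.* Fork at $k$. The branches are conditionally independent and identically distributed, so $\nu_k$ is the density of $\Pr(F'=1,S\in\cdot)$. They share the status $F_k$, so

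$$\|\nu-\nu_k\|_1\le\Pr(F\ne F')\le2\varepsilon(K-k)/K.\tag{1}$$

Truncation at $H$ adds at most $\varepsilon\beta$.

Now let $V$ be any random function with $\int|V|\le1$, $|V|\le H$ and $\Pr(V\ne0)\le\alpha$. Then $\mathbb E\int V^2\le H\alpha$. By Cauchy–Schwarz, the average $\bar V$ of $m$ independent copies satisfies

$$\mathbb E\|\bar V-\mathbb EV\|\le\big(2+\sqrt{|I|H}\big)\sqrt{\alpha/m}.\tag{2}$$

Apply this to $V=F\min(q_k,H)$. ∎

The inputs to this bound are observable. The quantities $H$ and $\beta$ involve no labels, and the middle term of (1) is the mean of a bit that forks reveal.

## 3 Surprise 1: Rollouts Make an Impossible Audit Possible

**Theorem 2 (Scores Alone).** *For all $\Lambda$, $K$ and $m$, we have $\mathcal R_{\rm score}\asymp\varepsilon$.*

*Proof sketch.* The last step can write one bit of the prompt into the fine structure of the score without changing its mean or variance. If failure depends on that bit, the calibration curve has jumps of order $\varepsilon$ at arbitrarily fine spacing. Full proof: Appendix B.

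The class therefore has no hidden smoothness. The positive results below depend on access to the model.

## 4 Surprise 2: Depth Is Free at Constant Variance

**Theorem 3 (Outcome Rate).** *If $\Lambda=1$, then for all $K$, $m$ and $\varepsilon$,*

$$\mathcal R_{\rm out}\asymp\varepsilon\Big((n\log n)^{-2/5}+\frac1K\Big).$$

*Proof sketch.* Redrawing the last fraction $u$ of a run costs bias $O(\varepsilon u)$. It spreads the score over a fraction $\sqrt u$ of its range, which leaves about $u^{-1/2}$ effective bins. A debiased estimator has error $\varepsilon\sqrt{u^{-1/2}/(n\log n)}$ on these bins. For the lower bound, late errors are hidden in the sampling noise of early ones. Full proof: Appendix C.

The term $\varepsilon/K$ comes from the last step, which no later randomness smooths. At $K=1$ it recovers the classical impossibility result.

## 5 Surprise 3: One Fork Is as Good as Labeling Every Step

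**Theorem 4 (Fork and Step Rates).** *If $\Lambda=1$, then for all $K$, $m$ and $\varepsilon$,*

$$\mathcal R_{\rm fork}\asymp\mathcal R_{\rm step}\asymp\sqrt{\frac\varepsilon m}+\frac\varepsilon K .$$

*Proof sketch.* Errors made before a fork cancel in $F-F'$. Fine resolution is needed only for late errors, and those are rare. The estimation errors at dyadic fork times form a geometric series. Full proof: Appendix D.

For small $\delta\ge C/K$, reaching error $\delta\varepsilon$ thus takes $\Theta(\varepsilon^{-1}\delta^{-5/2}/\log(1/\delta))$ independent outcome labels, but only $\Theta(\varepsilon^{-1}\delta^{-2})$ forked ones.

## 6 Surprise 4: The Depth Tax Is a Fractional Power

Let $\mathcal M_\Lambda$ be the class of continuous martingales $(Z_t)_{0\le t\le1}$ with $Z_0=0$ whose quadratic variation has density in $[1,\Lambda]$. Writing $\mathrm{Ent}$ for Shannon entropy, define for integers $R\ge3$

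$$h(R)=\inf_{Z\in\mathcal M_\Lambda}\mathrm{Ent}(\lfloor RZ_1\rfloor),\qquad d(\Lambda)=\limsup_{R\to\infty}\frac{h(R)}{\log R},\qquad\gamma(\Lambda)=\frac{1-d(\Lambda)}2 .$$

**Theorem 5 (Depth Threshold).** *For every $\Lambda\ge1$ and $\eta>0$ there are $c>0$ and $K_0$ such that the following holds. Let $K\ge K_0$, and let $\mathcal R$ be any of $\mathcal R_{\rm out},\mathcal R_{\rm fork},\mathcal R_{\rm step}$. Then*

$$m\varepsilon\ge K^{\gamma(\Lambda)+\eta}\ \Longrightarrow\ \mathcal R\le\varepsilon K^{-c},\qquad\qquad m\varepsilon\le K^{\gamma(\Lambda)-\eta}\ \Longrightarrow\ \mathcal R\ge c\,\varepsilon .$$

*Proof sketch.* A pipeline can confine its score to a set of length $K^{d/2+o(1)}$, and to no set that is polynomially shorter. The second fact feeds Theorem 1. The first lets $K^{\gamma-o(1)}$ prompts occupy nearly disjoint sets of scores, so ECE becomes an $\ell_1$ norm in that many dimensions. Full proof: Appendix E.

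**Theorem 6 (The Exponent).** *We have $\gamma(1)=0$, and for every $\Lambda>1$,*

$$0<\gamma(\Lambda)\le\frac12-\frac1{2\Lambda}.$$

*Moreover, $\gamma(\Lambda)\to1/2$ as $\Lambda\to\infty$.*

The proof is in Appendix F. The exponent does not depend on $A$, $W$ or $\varepsilon$, and step labels do not lower it.

## 7 Related Work

**Calibration estimation.** Futami and Fujisawa (2024) and Wang (2026) give cube-root bounds for Lipschitz curves. Błasiok and Nakkiran (2024) smooth the metric, and Ciosek et al. (2026) perturb the predictor. We estimate the ordinary ECE of the unchanged pipeline. Our fine-partition lower bounds follow the impossibility arguments of Gupta et al. (2020) and Lee et al. (2023).

**Rollouts and step labels.** Averaging conditional densities is conditional Monte Carlo (Asmussen, 2018), and (1) resembles the freezing argument of Fournier and Printems (2010). The fork estimator is a multilevel estimator (Giles, 2008; Giles and Haji-Ali, 2024). Wang et al. (2024) use rollouts in place of step labels. Jia et al. (2025) compare process and outcome supervision for policy learning.

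**Nonparametric functionals.** Trigonometric debiasing and moment-matching priors come from Lepski et al. (1999), and our reweighting of the priors follows Wu and Yang (2016). Han et al. (2020) obtain the rate $(n\log n)^{-s/(2s+1)}$ for the $L_1$ norm over Besov balls. Theorem 3 has the form $s=2$, but by Theorem 2 no estimator that uses only scores and outcomes attains it.

**Controlled martingales.** Fabes and Kenig (1981) constructed uniformly elliptic diffusions with singular transition laws. Gurel-Gurevich et al. (2014) and Armstrong and Zeitouni (2016) study the largest probability of steering to one point. Auditing depends instead on the smallest set that can be reached with probability near one. Our analysis of that set is in the spirit of local entropy averages (Hochman and Shmerkin, 2012).

## 8 Conclusion

Under (P) and (T), depth costs nothing when the conditional variance is constant, and it costs a power below $\sqrt K$ otherwise. Discontinuous components do not change this. An auditor should keep the transcripts, roll out their prefixes, and label runs in forked pairs.

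**Limitations and open problems.** We count labels and treat $q_k$ as known. We do not bound the number of rollouts needed to approximate it. The window $W$ is fixed, and the variance in (2) grows linearly with it. The lower bounds do not cover auditors who select runs for labeling by their scores. We have not tested (P) or (T) on deployed systems, and we know no closed form for $\gamma(\Lambda)$.

# Appendix

## A Three Lemmas

**Conventions.** A *uniform step* is uniform on $[-\sqrt3,\sqrt3]$ and independent of the past. In lower bounds we take $p$ uniformly as close as we like to $1-\varepsilon/2$. The data do not depend on $p$, so it suffices to prove each bound for $\rho=\varepsilon\mu/2$.

The first lemma is a form of the small-ball bound of Lee, Peres and Smart (2016). We include a short proof.

**Lemma 7.** *If $\Lambda=1$, then $q_k\le C/\sqrt{K-k}$.*

*Proof.* Let $\varphi_t$ be the $N(0,t)$ density, and let $\xi$ have mean $0$, variance $1$ and $|\xi|\le A$. By Taylor's theorem and the heat equation, both $\mathbb E\varphi_i(x+\xi)$ and $\varphi_{i+1}(x)$ equal $\varphi_i(x)+\frac12\varphi_i''(x)$ up to derivatives of order three and four. Hence, for $i\ge2$,

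$$|\mathbb E\varphi_i(x+\xi)-\varphi_{i+1}(x)|\le C_1i^{-3/2}\varphi_{2i}(x).$$

Fix $i_0\ge2$ with $C_1\sum_{i\ge i_0}i^{-3/2}\le1/3$. Let $a_j$ be the supremum of $\mathbb E\varphi_{i_0}(M_j-y)$ over all $y$ and all martingales with such conditional increments.

For $i\ge i_0$, the density $\varphi_{2i}$ is a mixture of translates of $\varphi_{i_0}$ and is at most $i^{-1/2}$. Removing the steps one at a time, starting from the last, gives

$$a_j\le(j+1)^{-1/2}+C_1\sum_{r=0}^{j-1}(i_0+r)^{-3/2}\min\{a_{j-1-r},(1+r)^{-1/2}\}.$$

One of $j-r$ and $1+r$ is at least $(j+1)/2$. Induction therefore gives $a_j\le2(j+1)^{-1/2}$. Finally,

$$q_k(s)\le A\Pr(|M_{K-1}-s|\le A\mid X_{0:k})\le Ca_{K-1-k}.\qquad∎$$

**Lemma 8.** *For every integer $D\ge1$ there are symmetric random variables $\zeta^+,\zeta^-$ with equal moments up to order $D$, such that*

$$|\zeta^\pm|\le40D,\qquad\mathbb E(\zeta^\pm)^2\le2,\qquad\tfrac12\le\mathbb E|\zeta^+|\le\tfrac58,\qquad\mathbb E|\zeta^-|\le\tfrac18 .$$

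*Proof.* Let $P$ be an even polynomial of degree at most $D$, and let $P^*$ be its maximum modulus on $[-5D,5D]$. Bernstein's inequality gives $|P'|\le P^*/4$ on $[-1,1]$. Thus $P^*\le2\max_{[1,5D]}|P|$.

Apply the Hahn–Banach and Riesz theorems to the functional $P\mapsto P(1/8)$, and rescale by $8$. This gives a signed measure $\lambda=\lambda_+-\lambda_-$ on $[8,40D]$, of total variation at most $2$, with $\int P\,d\lambda=P(1)$ for all such $P$.

On $t>0$, give $|\zeta^+|$ the law $\frac12t^{-2}(\delta_1+\lambda_-)$ and give $|\zeta^-|$ the law $\frac12t^{-2}\lambda_+$. Put the remaining mass at zero and attach fair signs. Odd moments vanish. Even moments of order $\ell\ge2$ agree by taking $P=t^{\ell-2}$. The stated bounds follow directly. ∎

**Lemma 9 (Separated Groups).** *There are absolute constants $c_0,c,N_0>0$ with the following property. Let $N\ge N_0$. Let $E_i$ be finitely many disjoint events determined by the run, with probabilities $\pi_i\le1/N$ and $\Pi=\sum_i\pi_i\ge1/6$. Suppose there are disjoint sets $B_i\subset I$ with $\Pr(S\in B_i\mid E_i)\ge7/8$.*

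*For $|\theta_i|\le1$, let $\Pr(F=1\mid\text{run})$ equal $\frac\varepsilon2(1+\theta_i)$ on $E_i$ and $\frac\varepsilon2$ elsewhere. Suppose $\delta>0$ and an integer $D\ge1$ satisfy*

$$\delta D\le c_0,\qquad n\delta^2D\le c_0N^{1-2/D}.\tag{3}$$

*Then every outcome audit has risk at least $c\varepsilon\delta$ for some $\theta$ with $\sum_i\pi_i|\theta_i|\le\delta$.*

*Proof.* **Step 1: Separation.** Integrate $\nu-\rho$ against $\sum_i\operatorname{sign}(\theta_i)1_{B_i}$ for a lower bound, and use the triangle inequality for an upper bound. This gives

$$\tfrac34\cdot\tfrac\varepsilon2\sum_i\pi_i|\theta_i|\le\mathrm{ECE}\le\tfrac\varepsilon2\sum_i\pi_i|\theta_i| .$$

Take $c_0=10^{-6}$ and $\theta_i=\delta\zeta_i$, where the $\zeta_i$ are independent copies of $\zeta^+$ or of $\zeta^-$. Then $|\theta_i|\le b:=40D\delta\le1$.

The sum $\sum_i\pi_i|\zeta_i|$ has variance at most $2/N$. For large $N_0$ it is within $\Pi/32$ of its mean with probability at least $7/8$. On that event $\sum_i\pi_i|\theta_i|\le\delta$. Also, in units of $\varepsilon\delta\Pi/2$, the ECE is at least $45/128$ under the first prior and at most $20/128$ under the second.

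**Step 2: Indistinguishability.** Condition on the runs, and let $m_i$ of them lie in $E_i$. Relative to $\mathrm{Bern}(\varepsilon/2)$, the one-label likelihood ratios for $\theta$ and $\theta'$ have inner product $1+\theta\theta'\varepsilon/(2-\varepsilon)$. By moment matching, the two mixture likelihood ratios for group $i$ have squared $L_2$ distance at most

$$4\sum_{\ell>D}\binom{m_i}\ell(\varepsilon b^2)^\ell .$$

Put $t=nb^2/N$. Condition (3) gives $et/D\le N^{-2/D}/32$. We have $\mathbb E\binom{m_i}\ell\le(m\pi_i)^\ell/\ell!$, and $(N\pi_i)^\ell\le(N\pi_i)^2$ for $\ell\ge2$. By Jensen's inequality, the total variation distance between the two data laws is at most

$$\sum_iN\pi_i\Big(\sum_{\ell>D}\frac{t^\ell}{\ell!}\Big)^{1/2}\le N(et/D)^{D/2}\le\frac14 .$$

**Step 3: Testing.** Threshold the estimator midway between the two ranges in Step 1. If its risk is at most $r$ whenever $\sum_i\pi_i|\theta_i|\le\delta$, the two error probabilities sum to at most $1/4+Cr/(\varepsilon\delta)$. By Step 2 they sum to at least $3/4$. ∎

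## B Full Proof of Theorem 2 (Scores Alone)

Let the prompt be a fair sign $z$, let $M_0=0$, and let the first $K-1$ steps be uniform. Partition $\mathbb R$ into cells of length $\ell$. On each cell, let $\chi$ take the signs $+,-,-,+,-,+,+,-$ on consecutive eighths. Then $\chi$ is orthogonal to all quadratics on each cell. Let $\sigma$ be a $\pm1$-valued function that is constant on cells.

Given the past, let $S$ have density $(1+z\sigma\chi)/(2\sqrt3)$ on the cells contained in $[M_{K-1}-\sqrt3,M_{K-1}+\sqrt3]$, and density $1/(2\sqrt3)$ on the rest of that interval. The last increment has mean $0$ and variance $1$, so (P) holds. Averaging over $z$ shows that $\mu$ is the density of the unperturbed walk.

Let all statuses equal $F$, with $\Pr(F=1\mid\text{run})=\varepsilon(1+z)/2$. Then (T) holds and

$$\nu-\rho=\tfrac\varepsilon2\sigma\chi\mu^\circ,$$

where $0\le\mu^\circ\le\mu$ does not depend on $\sigma$, and $\int\mu^\circ\ge1-\ell$. Hence $\mathrm{ECE}\ge\varepsilon/4$ for small $\ell$.

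Draw the signs of $\sigma$ independently and uniformly. If the $m$ scores lie in distinct cells, the labels are conditionally independent $\mathrm{Bern}(\varepsilon/2)$ variables. This is also their law when failure has probability $\varepsilon/2$ independently of the run, and in that case $\mathrm{ECE}=0$. The probability of a shared cell tends to zero with $\ell$. The two-point method gives $\mathcal R_{\rm score}\ge\varepsilon/8$. ∎

## C Full Proof of Theorem 3 (Outcome Rate)

The lower bounds of Appendix D apply to outcome audits. They supply the term $\varepsilon/K$, and they settle the theorem for bounded $n$. So let $n$ be large, and put

$$u=(n\log n)^{-2/5},\qquad j=\lceil Ku\rceil,\qquad k=K-j .$$

**Upper bound.** By (1), replacing $\nu$ by $\nu_k$ costs at most $2\varepsilon(u+1/K)$. Sample means estimate the two tail terms of $\|\nu_k-\rho\|$ within $2\sqrt{\varepsilon/m}$. It remains to estimate $\int_I|\nu_k-\rho|$.

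Let $V=Fq_k$. By Lemma 7, $0\le V\le H$ for a number $H$ with $N:=|I|H=Cu^{-1/2}$. Set $D=\frac14\log N$ and $t=m/4$.

*Step 1: A pilot estimate.* Let $\tilde\nu$ be the average of the first $m_1=\lfloor m/2\rfloor$ copies of $V$. Define

$$\bar\nu=2\tilde\nu+\varepsilon/|I|,\qquad\Omega(s)^2=\frac{Dt}{H\bar\nu(s)},\qquad\sigma(s)^2=\frac{\mathbb EV(s)^2}t\le\frac{H\nu_k(s)}t .$$

Fix $s$. If $\tilde\nu\ge\nu_k/2$, then $\Omega^2\sigma^2\le D$. By Chernoff's bound, the opposite event has probability at most $\exp(-m_1\nu_k/(8H))$. On that event,

$$2\Omega^2\sigma^2\le\frac{2DN\nu_k}{H\varepsilon}\le\frac{m_1\nu_k}{8H},$$

because $16DN\le m_1\varepsilon$ for large $n$. Therefore

$$\mathbb Ee^{2\Omega^2\sigma^2}\le e^{2D}+1=\sqrt N+1.\tag{4}$$

*Step 2: The estimator.* Take a $\mathrm{Poisson}(t)$ number of fresh copies $V_a$, and put

$$Q_\omega(s)=e^{-\mathrm i\omega\rho(s)}\prod_a\Big(1+\frac{\mathrm i\omega V_a(s)}t\Big),\qquad T=\frac2\pi\int_I\int_0^{\Omega(s)}\frac{1-\operatorname{Re}Q_\omega(s)}{\omega^2}\,d\omega\,ds .$$

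The numerator is smooth and even in $\omega$ and vanishes at zero, so the integral converges. The Poisson product formula gives

$$\mathbb EQ_\omega=e^{\mathrm i\omega(\nu_k-\rho)},\qquad\mathbb E|Q_\omega|^2=e^{\omega^2\sigma^2}.$$

Since $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\omega^{-2}d\omega$, the bias given the pilot is at most $\frac4\pi\int_I\Omega^{-1}$. We have $\mathbb E\int_I\bar\nu\le3\varepsilon$, so by Cauchy–Schwarz the expected bias is at most $C\sqrt{N\varepsilon/(Dt)}\le C\varepsilon u$.

*Step 3: The variance.* Adding one copy $V$ changes $T$ by $\frac2{\pi t}\int_IVG$, where

$$G(s)=\int_0^{\Omega(s)}\frac{\operatorname{Im}Q_\omega(s)}\omega\,d\omega .$$

Given the pilot, the mean of $G(s)$ is a sine integral, so its modulus is at most $2$. By Minkowski's inequality its standard deviation is at most

$$\int_0^\Omega\frac{\sqrt{e^{\omega^2\sigma^2}-1}}\omega\,d\omega\le\Omega\sigma e^{\Omega^2\sigma^2/2}\le e^{\Omega^2\sigma^2}.$$

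The Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18) bounds the variance of $T$ by $t$ times the mean squared change from adding one independent copy. Since $\int V\le1$, we have $(\int VG)^2\le\int VG^2$. With (4), this gives

$$\mathbb E\operatorname{Var}(T\mid\text{pilot})\le\frac1t\int_I\nu_k\,\mathbb EG^2\le\frac\varepsilon t(5+\sqrt N)\le C\varepsilon^2u^2 .$$

Clip the final estimate to $[\|\rho\|-\varepsilon,\|\rho\|+\varepsilon]$. If the Poisson count exceeds $m/2$, output $\|\rho\|$ instead. This adds at most $\varepsilon e^{-cm}$ to the risk.

**Lower bound.** We may assume $Ku\ge1$, since otherwise the term $\varepsilon/K$ dominates. Then $u\le j/K\le2u$. Let $M_0$ be uniform on $[-\sqrt K,\sqrt K]$, and let all steps be uniform.

Tile $\mathbb R$ by intervals of length $4\sqrt j$. Each contains $M_k$ with probability at most $1/N$, where now $N=\frac12\sqrt{K/j}\asymp u^{-1/2}$. By Chebyshev's inequality, the intervals meeting $[-3\sqrt K,3\sqrt K]$ have total probability at least $1/2$. Keep every third one, choosing the residue class so that the total probability is at least $1/6$.

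Let $E_i$ be the event that $M_k$ lies in the $i$th kept interval. Let $B_i$ be that interval together with its two neighbors. The $B_i$ are disjoint subsets of $I$, and $\Pr(S\notin B_i\mid E_i)\le1/16$.

Condition (3) holds with $D=\lceil\log N\rceil$ and $\delta=c_1u$, for a small constant $c_1\le1$. Lemma 9 gives risk at least $c\varepsilon u$ at some $\theta$ with $\sum_i\pi_i|\theta_i|\le u$.

It remains to realize this $\theta$ under (T). Let $U=(U_0,\tau)$ be uniform on $[0,1]\times\{k+1,\dots,K\}$. The status starts at $1\{U_0\le\varepsilon/2\}$. On $E_i$ it changes at step $\tau$ to $1\{U_0\le\varepsilon(1+\theta_i)/2\}$. The failure probability is at most $\varepsilon$, and each step flips the status with probability at most $\varepsilon u/(2j)\le\varepsilon/K$. ∎

## D Full Proof of Theorem 4 (Fork and Step Rates)

**Upper bound.** We may assume $n$ is large. Let

$$J=\min\{\lceil\log_2K\rceil,\lceil\tfrac12\log_2n\rceil\},\qquad k_\ell=K-\lceil K2^{-\ell}\rceil\quad(0\le\ell\le J).$$

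Then $k_0=0$ and $K2^{-\ell}\le K-k_\ell\le3K2^{-\ell}$.

Set $V_0=Fq_0$. For $\ell\ge1$, fork at $k_{\ell-1}$ and set $V_\ell=(F-F')q_{k_\ell}$, with $q_{k_\ell}$ computed on the first branch. Conditional independence gives

$$\mathbb E[F'q_{k_\ell}]=\mathbb E[F'q_{k_{\ell-1}}]=\nu_{k_{\ell-1}}.$$

Hence $\sum_\ell\mathbb EV_\ell=\nu_{k_J}$. By (1), this is within $C\varepsilon(1/K+n^{-1/2})$ of $\nu$.

By (1) and Lemma 7, we have $\Pr(V_\ell\ne0)\le C\varepsilon2^{-\ell}$ and $|I|\sup|V_\ell|\le C2^{\ell/2}$. Use $\lfloor m2^{-\ell/4}/16\rfloor\ge1$ pairs at level $\ell$, which is at most $\lfloor m/2\rfloor$ pairs in total. By (2), level $\ell$ contributes error at most $C2^{-\ell/8}\sqrt{\varepsilon/m}$. These errors are summable, so $\|\sum_\ell\bar V_\ell-\rho\|$ attains the rate.

With step labels, use $V_0=F_0q_0$ and $V_\ell=(F_{k_\ell}-F_{k_{\ell-1}})q_{k_\ell}$. The same bounds hold, since $\Pr(F_0=1)\le2\varepsilon$. The means telescope to the density of $\Pr(F_{k_J}=1,S\in\cdot)$, which is within $\varepsilon(K-k_J)/K$ of $\nu$.

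**Lower bounds.** Take $M_0=0$ and uniform steps.

*The sampling term.* Let every status equal a single bit determined by $U$, with mean $\varepsilon/2$ or $\varepsilon/2+r$, where $r=\frac14\sqrt{\varepsilon/m}$. The ECE is $0$ or $r$. Every audit sees at most $m$ independent copies of this bit. Each has chi-squared divergence at most $1/(4m)$, so Le Cam's method gives risk $\Omega(r)$.

*The last-step term.* Let $U$ determine two disjoint events $G$ and $G'$, of probabilities $\varepsilon/K$ and $\varepsilon/2-\varepsilon/(2K)$. The status is always $1$ on $G'$ and always $0$ outside $G\cup G'$. On $G$ it is $0$ before the last step and then becomes $\sigma(S)$. Here $\sigma$ colors the cells of a fine partition of $\mathbb R$ by independent fair bits. Condition (T) holds for every $\sigma$.

In the first world, $\sigma$ is part of $U$ and is redrawn for each prompt, so $\mathrm{ECE}=0$. In the second, $\sigma$ is drawn once and then fixed, so $\mathrm{ECE}\ge\frac\varepsilon{2K}\Pr(S\in I)$.

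The data laws agree unless two observed scores share a cell. All observed scores are almost surely distinct, including those of forked branches. The probability of a shared cell therefore vanishes as the cells shrink, and the risk is $\Omega(\varepsilon/K)$. ∎

## E Full Proof of Theorem 5 (Depth Threshold)

### E.1 Preliminaries

Write $d=d(\Lambda)$, $w_r(x)=e^{-|x|/r}/(2r)$ and $\mathcal G\psi=\sup_{Z\in\mathcal M_\Lambda}\mathbb E\psi(Z_1)$.

We use Peng's central limit theorem (Peng, 2019), with the limit identified by Denis et al. (2011) and Dolinsky et al. (2012). For every Lipschitz $\psi$,

$$\sup\mathbb E\psi(M_j/\sqrt j)\longrightarrow\mathcal G\psi\qquad(j\to\infty).\tag{5}$$

The supremum is over martingales started at $0$, with increments bounded by $A$ and conditional variances in $[1,\Lambda]$.

For fixed $R$, the convergence is uniform over $R$-Lipschitz $\psi$. Indeed, second moments are bounded, and the functions $\psi-\psi(0)$ form a totally bounded set in the norm $\sup_x|\psi(x)|/(1+x^2)$.

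Let $\psi$ be $R$-Lipschitz, and let $y$ range over any grid of spacing $s\le1/R$. Comparing each term with an integral gives

$$\sum_ye^{\psi(y)-|y|}\le\frac{2e^2}s\int e^\psi w_1.\tag{6}$$

Gibbs' inequality states that $\mathrm{Ent}(Y)+\mathbb Ef(Y)\le\log\sum_ye^{f(y)}$. Apply it to $Y=\lfloor RZ_1\rfloor/R$ and $f(y)=\psi(y)-|y|$. For every $Z\in\mathcal M_\Lambda$,

$$\mathrm{Ent}(\lfloor RZ_1\rfloor)+\mathbb E\psi(Z_1)\le\log R+\log\int e^\psi w_1+C,\tag{7}$$

with $C$ independent of $R$. Taking $\psi=0$ shows $d\le1$.

**Blocks.** Given integers $R$ and $r_0$, put $r_\ell=r_0R^\ell$. For a martingale with $j$ steps, let $J$ be maximal with $1+\sum_{\ell=1}^Jr_\ell^2\le j$. Divide the steps into an initial remainder, then blocks $J,J-1,\dots,1$, then the last step. Block $\ell$ has $r_\ell^2$ steps and moves the martingale from $Y_\ell$ to $Y_{\ell-1}$. For fixed $R$ and $r_0$, we have $r_J\asymp\sqrt j$, $R^J\le\sqrt j$ and $J\asymp\log j$.

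### E.2 How small a set can the score reach?

**Lemma 10 (Spreading).** *For every $\eta>0$ there is $c>0$ such that, for all large $j$, every $j$-step martingale satisfying (P) and every Borel set $B$ with $|B|\le j^{d/2-\eta}$ obey $\Pr(M_j\in B)\le j^{-c}$.*

*Proof.* Let $\Psi$ be the set of nonnegative $R$-Lipschitz functions with $\int e^\psi w_1\le2$, and let $\Gamma=\sup_{\psi\in\Psi}\mathcal G\psi$. By (7) and the definition of $d$, we can fix $R$ with

$$\Gamma+2\le(1-d+\eta)\log R .$$

Fix $r_0$ so large that the error in (5) is at most $1$ for all $R$-Lipschitz functions and all block lengths. In the rest of this proof, constants may depend on $R$ and $r_0$.

Assume $|B|>0$. Define $g_0=1_B*w_{r_0}$ and $g_\ell=g_{\ell-1}*w_{r_\ell}$. Each $g_\ell$ is positive, and $\log g_\ell$ is $1/r_\ell$-Lipschitz. The function

$$\psi_\ell(x)=\max\Big\{0,\ \log\frac{g_{\ell-1}(Y_\ell+r_\ell x)}{g_\ell(Y_\ell)}\Big\}$$

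is known at the start of block $\ell$. It belongs to $\Psi$, because the ratio integrates to $1$ against $w_1$.

Put $T_\ell=\psi_\ell((Y_{\ell-1}-Y_\ell)/r_\ell)$. By (5), its conditional mean is at most $\Gamma+1$. By (6),

$$0\le T_\ell\le C+|Y_{\ell-1}-Y_\ell|/r_\ell ,$$

so Azuma's inequality bounds the conditional mean of $e^{T_\ell}$ by a constant. For a small constant $s>0$, Taylor expansion then bounds the conditional mean of $e^{sT_\ell}$ by $e^{s(\Gamma+3/2)}$. Therefore $\sum_\ell T_\ell\le J(\Gamma+2)$, except with probability $e^{-sJ/2}$.

Outside that event,

$$g_0(Y_0)\le g_J(Y_J)\,R^{J(1-d+\eta)}\le\frac{|B|}{2r_J}\,j^{(1-d+\eta)/2}\le Cj^{-\eta/2}.$$

Finally, the last step lands in $B$ with conditional probability at most $A\,|B\cap[Y_0-A,Y_0+A]|\le Cg_0(Y_0)$. ∎

**Lemma 11 (Steering).** *For every $\eta>0$ and all large $K$, there are a martingale satisfying (P) with $M_0=0$ and a set $B$ with $|B|\le K^{d/2+\eta}$, such that $\Pr(M_K\in B)\to1$ as $K\to\infty$.*

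*Proof.* Let $R$ be large. The constants $C,C'$ below do not depend on $R$.

**Step 1: A target.** Choose $Z\in\mathcal M_\Lambda$ with $\mathrm{Ent}(\lfloor RZ_1\rfloor)\le h(R)+1$. Put $g(x)=\mathbb Ew_{1/R}(x-Z_1)$ and $\psi=\log(1+2g)$. Then $\psi$ is $R$-Lipschitz, $0\le\psi\le\log(1+R)$, and $\int e^\psi w_1\le2$. Since $2g(x)\ge(R/e)\Pr(\lfloor RZ_1\rfloor=\lfloor Rx\rfloor)$,

$$\mathbb E\psi(Z_1)\ge\log R-h(R)-2 .$$

**Step 2: Correcting an offset.** Given $x$, let $Z'_t=-Z_t$ until $Z$ hits $x/2$, and let $Z'_t=Z_t-x$ afterwards. Then $Z'\in\mathcal M_\Lambda$, and $x+Z_1'=Z_1$ if the hit occurs. The process $Z$ is a Brownian motion run for time at least $1$, so the hit fails with probability at most $|x|$. Thus

$$\mathcal G[\psi(x+\cdot)]\ge\log R-h(R)-4\qquad\text{for }|x|\le1/\log R.\tag{8}$$

**Step 3: The martingale.** Use uniform steps outside the blocks. Let $a_\ell$ be the point of $(r_\ell/\log R)\mathbb Z$ nearest to $Y_\ell$. For large $r_0$, (5) and (8) let us choose the increments in block $\ell$ so that $\psi((Y_{\ell-1}-a_\ell)/r_\ell)$ has conditional mean at least $\log R-h(R)-C$. The choice can be made measurably: round the offset $(Y_\ell-a_\ell)/r_\ell$ to a multiple of $1/R$, so that finitely many strategies suffice.

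Put $u_\ell=(a_{\ell-1}-a_\ell)/r_\ell$. The variables $\psi(u_\ell)-|u_\ell|$ have conditional means at least $\log R-h(R)-C$, after enlarging $C$. Their conditional variances are bounded for fixed $R$. By Chebyshev's inequality, with probability tending to one,

$$\sum_{\ell=1}^J\big(\psi(u_\ell)-|u_\ell|\big)\ge J\big(\log R-h(R)-C-1\big)\quad\text{and}\quad|a_J|\le\sqrt K\log K.\tag{9}$$

**Step 4: Counting.** Given $a_\ell$, the value $u_\ell$ lies on a grid of spacing $1/(R\log R)$. By (6), for fixed $a_J$, the sum of $\prod_\ell e^{\psi(u_\ell)-|u_\ell|}$ over all sequences $(a_{J-1},\dots,a_0)$ is at most $(4e^2R\log R)^J$. The number of these sequences that satisfy (9) is therefore at most

$$\big(C'e^{h(R)}\log R\big)^J\le R^{(d+\eta)J}\le K^{(d+\eta)/2},$$

provided $R$ is large enough. There are $O(\log K)$ choices of $a_J$, and $|M_K-a_0|\le r_0+A$. Let $B$ be the $(r_0+A)$-neighborhood of all values $a_0$ that arise. ∎

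### E.3 The threshold

We prove the two implications with $3\eta$ and $4\eta$ in place of $\eta$, for small $\eta$. This suffices.

**Above the threshold.** Let $j=\lceil K^{1-\eta}\rceil$, $k=K-j$ and $H=j^{-d/2+\eta}$. Given $X_{0:k}$, the set $\{q_k>H\}$ has length at most $1/H$. Lemma 10 gives $\int(q_k-H)_+\le j^{-c}$ almost surely. Also $|I|H\le CK^{\gamma+2\eta}$.

If $n\ge K^{\gamma+3\eta}$, Theorem 1 bounds the risk by

$$C\varepsilon\big(K^{-\eta}+j^{-c}+K^{-\eta/2}\big).$$

Fork and step audits contain $\lfloor m/2\rfloor$ independent labeled runs, so the same bound holds for them.

**Below the threshold.** Let $n\le K^{\gamma-4\eta}$. Since $n\ge2$, this forces $\gamma>4\eta$. Take $M$ and $B$ from Lemma 11, and let $N=\lfloor K^{\gamma-2\eta}\rfloor$. Draw $z_1,\dots,z_{2N}$ independently and uniformly from $[-\sqrt K,\sqrt K]$, and define the disjoint sets

$$B_i=\big(I\cap(z_i+B)\big)\setminus\bigcup_{i'\ne i}(z_{i'}+B).$$

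Averaged over the shifts, Chebyshev's inequality and a union bound give, for large $K$,

$$\Pr(z_i+M_K\notin B_i)\le\frac\Lambda{(W-1)^2}+o(1)+\frac{N|B|}{\sqrt K}\le\frac1{16}.$$

By Markov's inequality, some choice of shifts has $N$ indices with $\Pr(z_i+M_K\in B_i)\ge7/8$. Let the prompt be uniform on these indices, and let prompt $i$ have score $z_i+M_K$.

Apply Lemma 9 with $E_i=\{X_0=i\}$, $D=\lceil1/\eta\rceil$ and $\delta=c_0/D$. Condition (3) holds for large $K$, because $n\le N^{1-2/D}$.

On $E_i$, let every status equal $1\{U\le\varepsilon(1+\theta_i)/2\}$, with $U$ uniform on $[0,1]$. Then (T) holds. Step labels and forked labels only repeat $F$, so an outcome auditor can simulate them. All three risks are therefore at least $c\varepsilon\delta$. ∎

## F Full Proof of Theorem 6 (The Exponent)

**The bound $d\ge1/\Lambda$.** We use the barrier of Hu, Wang and Zheng (2016),

$$v(t,x)=t^{-1/(2\Lambda)}e^{-x^2/(2\Lambda t)}.$$

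Differentiation gives $\partial_tv\ge\frac a2\partial_x^2v$ for all $a\in[1,\Lambda]$. By Itô's formula, $v(1+r^2-t,Z_t-y)$ is a supermartingale for every $Z\in\mathcal M_\Lambda$. Hence $\Pr(|Z_1-y|\le r)\le e^{1/2}r^{1/\Lambda}$, and $h(R)\ge\Lambda^{-1}\log R-1$. Together with $d\le1$, this gives $\gamma(1)=0$ and the stated upper bound.

**The bound $d<1$ for $\Lambda>1$.** Let $a(x)=\frac{\Lambda+1}2-\frac{\Lambda-1}2\cos x$. The driftless diffusion on $\mathbb R/2\pi\mathbb Z$ with variance rate $a$ is uniformly ergodic, with stationary density proportional to $1/a$. This density increases strictly with $\cos x$, so the stationary mean of $\cos x$ is a positive number $3\beta$.

Fix a large integer $b$. Let $Z$ have variance rate $1$ until time $1-1/b$. For $\ell\ge1$, let it have variance rate $a(b^\ell Z_t)$ on the interval $[1-b^{1-2\ell},1-b^{-1-2\ell}]$.

On this interval $b^\ell Z$ runs the circle diffusion for time $b-1/b$. For large $b$, it ends with $\mathbb E\cos(b^\ell Z)\ge2\beta$. By Itô's formula, the remaining time changes this mean by at most $\Lambda/(2b)\le\beta$.

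Let $J=\lfloor\log_bR\rfloor$ and $\psi(x)=\beta\sum_{\ell=1}^J\cos(b^\ell x)$. Then $\psi$ is $R$-Lipschitz and $\mathbb E\psi(Z_1)\ge\beta^2J$. By convexity,

$$e^{\psi(x)}\le\prod_{\ell=1}^J\big(\cosh\beta+\sinh\beta\,\cos(b^\ell x)\big).$$

No nontrivial signed sum of distinct frequencies $b^\ell$ vanishes. The product therefore has mean $\cosh^J\beta\le e^{\beta^2J/2}$ over a period, and $\int e^\psi w_1\le Ce^{\beta^2J/2}$. Now (7) gives $h(R)\le\log R-\beta^2J/2+C$. Thus

$$d\le1-\frac{\beta^2}{2\log b}<1 .$$

**The limit $d\to0$.** Let $b=\lfloor\Lambda^{1/4}\rfloor\ge2$. In this part, constants are absolute. Stage $\ell\ge0$ occupies $[1-b^{-2\ell},1-b^{-2\ell-2}]$. In it, run at variance rate $\Lambda$ until the lattice $b^{1-\ell}\mathbb Z$ is hit, and at rate $1$ afterwards. At rate $\Lambda$ the expected hitting time is at most $b^{2-2\ell}/(4\Lambda)$, so the stage ends without a hit with probability at most $b^{-2}$.

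Let $y_\ell$ be the position at the end of stage $\ell$, and let $a_\ell$ be the nearest point of $b^{1-\ell}\mathbb Z$. Then

$$\mathbb E|y_\ell-a_\ell|\le2b^{-\ell},\qquad\mathbb E|y_{\ell+1}-y_\ell|\le2b^{-\ell}.$$

So $a_0$ and each $b^\ell(a_{\ell+1}-a_\ell)$ are integer variables with bounded first moments, and hence bounded entropy. Also $\mathbb E|Z_1-a_J|\le Cb^{-J}$. With $J=\lceil\log_bR\rceil$, the entropy of $\lfloor RZ_1\rfloor$ given $a_J$ is bounded as well.

The chain rule gives $h(R)\le C(J+2)$. Therefore $d\le C/\log b$, which tends to zero as $\Lambda\to\infty$. ∎
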